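\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{\huge \bf Ordering transmissions when only the ranking of the probabilities is known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a collocated network, $n$ nodes hold one independent Bernoulli measurement each, and broadcast these bits one at a time until a given Boolean function is determined with zero error. For threshold functions, the expected number of bits can be minimized knowing only how the marginal probabilities are ranked. We ask how much is lost, for other functions, by a strategy that knows the ranking but not the values.

Let $C$ be the optimal expected number of bits when the values are known. For every symmetric function, we give an explicit strategy that uses only the ranking and needs $C+O(\sqrt{C})$ bits on average. The square root cannot be improved, already for interval functions. For arbitrary Boolean functions, the worst-case loss is a factor of $n^{1/3}$, up to logarithms. A factor of $O(n^{1/3}\log^{2/3}n)$ is always achievable if running time is unrestricted, and some functions force a factor of $\Omega(n^{1/3}/\log n)$.
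\end{abstract}

\section{INTRODUCTION}
A sensor network can save transmissions by choosing carefully who speaks next. The best choice depends on the statistics of the measurements, which are seldom known accurately. It is often much easier to say that one sensor is more likely to fire than another, for instance because it is closer to the source, than to say how likely either of them is to fire.

We study a collocated network, in which a transmitted bit reaches all nodes. Node $i$ holds a bit that equals $1$ with probability $p_i$, independently of the others, and $p_1\le\dots\le p_n$. Kowshik and Kumar \cite{KK} showed that, to decide whether at least $n-k$ of the bits are $1$, node $k+1$ should speak first. Applied recursively, this rule is optimal and never consults the values of the $p_i$.

Other functions behave differently. Suppose that four nodes wish to know whether their bits are all equal. A direct calculation shows that the best strategy beginning with node $3$ costs $(p_3-p_2)(p_1+p_4-1)$ bits more than the best one beginning with node $2$, and the ranking does not determine the sign. This raises a quantitative question. \textit{How close to the optimum can a strategy come if it knows only the ranking?} We call such strategies ordinal. There is no training data, so whatever an ordinal strategy learns must come from the one instance being computed, and is paid for in transmissions.

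Some prior information is certainly needed. If one unidentified node has $p_i=1$ and the others have $p_i=0$, then computing OR takes $(n+1)/2$ bits on average over that node's identity, while the optimum is one bit. We show that the ranking reduces this linear loss to $n^{1/3}$, up to logarithms, for every Boolean function. For symmetric functions it reduces the loss to a lower order term.

In Section \ref{sec_sym}, we formulate the problem and treat symmetric functions. We extend the rule of \cite{KK} to an ordinal strategy whose cost exceeds the optimum $C$ by $O(\sqrt C)$, and prove a matching lower bound for an interval function. In Section \ref{sec_gen}, we treat arbitrary Boolean functions, and show that the worst-case ratio to the optimum lies between $\Omega(n^{1/3}/\log n)$ and $O(n^{1/3}\log^{2/3}n)$.

\section{RELATED WORK}
Function computation in collocated networks was formulated in \cite{GK}, and the ordering problem in \cite{KK}. The latter is the unit-cost case of sequential testing, which is surveyed in \cite{Unl}. In that literature, optimal strategies for threshold functions go back to \cite{BD,SB}.

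The work closest to Section \ref{sec_sym} is \cite{AJO,Das}. There, computing a function is compared with verifying its value, and \cite{Das} proves that the two costs coincide for symmetric functions of independent bits. We borrow the idea of comparing a strategy with the best verifier for each outcome. Lemma \ref{lem_good} below belongs to that line of work. We include a proof, but do not claim it as new.

For general symmetric functions, a round robin between the increasing and decreasing orders is within a factor $4$ of optimal \cite{GGHK}, and the factor was improved to $2$ in \cite{GHKL}. These are the best guarantees we know of that need only the ranking. Theorem \ref{thm_sym} gives the factor $1+O(C^{-1/2})$, which is better once $C$ exceeds a constant. We know of no earlier bounds on the loss of ordinal strategies for arbitrary functions.

Unknown probabilities have been studied when they can be learned over many repeated instances \cite{AGN,HKS}, and unknown query costs are studied in \cite{NQR}. Measuring the loss from having rankings in place of numbers is familiar in social choice, under the name of distortion \cite{PR}. In Section \ref{sec_gen}, our estimation step is a relative of noisy binary search \cite{KaKl}. The perturbed staircase in the lower bound is the usual hard family in isotonic regression, where cube root rates are classical \cite{Zh}. The use of addresses that are expensive to read recalls the cheat sheets of \cite{ABK}.

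\section{Ordinal strategies for symmetric functions}\label{sec_sym}
Nodes $1,\dots,n$ hold independent bits $X_i$ with $P(X_i=1)=p_i$. They are numbered so that $p$ belongs to
\[
\Delta_n=\{p:\ 0\le p_1\le\dots\le p_n\le1\}.
\]
Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant. A \textit{strategy} for $f$ repeatedly selects a silent node, as a function of the bits heard so far, and that node broadcasts its bit. It stops as soon as $f$ is constant on the set of all inputs consistent with what has been heard.

\textbf{Notation:} We write $T$ for the number of transmissions, $C(\pi,p)$ for its mean under the strategy $\pi$, and $C(f,p)=\min_\pi C(\pi,p)\ge1$. The words \textit{above}, \textit{below}, \textit{highest} and \textit{lowest} refer to the numbering of the nodes. We put $x^+=\max(x,0)$. Logarithms are natural, and all implied constants are absolute.

\begin{definition}[Ordinal strategies]
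An ordinal strategy for $f$ is a single strategy, or a single probability distribution over strategies, that is used for every $p\in\Delta_n$.
\end{definition}

Our upper bounds use deterministic strategies, while our lower bounds allow randomization. Costs are continuous in $p$, so nothing changes if we require $0<p_1<\dots<p_n<1$.

\subsection{A strategy within a square root of the optimum}
Let $f$ be symmetric, so that it depends only on $\sum_iX_i$. Divide $\{0,\dots,n\}$ into \textit{classes}, the maximal intervals on which $f$ is constant. Suppose that $s_1$ ones and $s_0$ zeros have been heard and $m$ nodes are silent. The sum then lies in the \textit{window} $W=\{s_1,\dots,n-s_0\}$, and $f$ is determined exactly when $W$ lies inside a class. To confirm the class $I=\{l_I,\dots,r_I\}$, we still need
\[
u_I=(l_I-s_1)^+\ \text{ones}\qquad\text{and}\qquad v_I=(n-r_I-s_0)^+\ \text{zeros}.
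\]
Put $N_I=u_I+v_I$. If $I$ meets $W$, then $N_I=|W\setminus I|$ and $m-N_I=|W\cap I|-1$. Otherwise $N_I>m$.

Call $I$ \textit{dominant} if it contains more than half of $W$, that is, if $m\ge2N_I$. At most one class is dominant. Its \textit{high candidate} is the $N_I$th highest silent node, and its \textit{low candidate} is the $N_I$th lowest. The strategy $\pi_f$ chooses the next node as follows.
\begin{enumerate}
\item If no class is dominant, the $\lceil m/2\rceil$th lowest silent node transmits.
\item If $I$ is dominant and $v_I=0$, the high candidate transmits. If $I$ is dominant and $u_I=0$, the low candidate transmits.
\item If $I$ is dominant and $u_I,v_I>0$, we are in a \textit{steering phase} for $I$. Let $u,v,N$ be the values of $u_I,v_I,N_I$ when the phase began. Put $t=u/N$, and put $B=\sqrt N+1$ if $u\le v$ and $B=-\sqrt N-1$ otherwise. After $k$ steps of the phase, let
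\[
D_k=(\text{number of ones heard in the phase})-tk.
\]
The low candidate transmits if $D_k>B$, and the high candidate otherwise.
\end{enumerate}
Each step of a phase lowers both $m$ and $N_I$ by one. Hence $I$ stays dominant, and the phase continues, until $u_Iv_I=0$. In particular, each class has at most one phase. For a threshold function there are no phases, and $\pi_f$ is the rule of \cite{KK}.

A phase tries to collect ones and zeros in the proportion in which they are needed. The offset $B$ favors the symbol that is needed less often, since a shortage of that symbol may take longer to repair.

\begin{theorem}\label{thm_sym}
For every nonconstant symmetric Boolean function $f$ and every $p\in\Delta_n$,
\[
C(\pi_f,p)\le C(f,p)+O\big(\sqrt{C(f,p)}\big).
\]
\end{theorem}
\textbf{Proof:} By continuity, assume $0<p_1<\dots<p_n<1$. In the \textit{collection problem} $(u,v,A)$, nodes of the set $A$ transmit until at least $u$ ones and $v$ zeros have been heard, or $A$ is exhausted. Let $V(u,v,A)$ be the least expected number of transmissions, where negative values of $u$ or $v$ are read as $0$. If $u+v\ge1$, the least cost when node $i$ goes first is
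\[
V_i(u,v,A)=1+p_iV(u-1,v,A-i)+(1-p_i)V(u,v-1,A-i).
\]
Call $i$ \textit{good} if $V_i=V$. When $u+v>|A|$, every node is good.

\begin{lemma}\label{lem_good}
Let $N=u+v$ satisfy $1\le N\le|A|$.

(a) If $v=0$, transmitting in decreasing order minimizes $P(T>j)$ for every $j$, and each of the $N$ highest nodes is good. If $u=0$, the same holds for the increasing order and the $N$ lowest nodes.

(b) Every node that has at least $|A|-N$ nodes of $A$ on each side of it is good.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_good}.

\begin{lemma}\label{lem_steer}
Let $u,v\ge1$, $N=u+v$ and $|A|\ge2N$. Suppose that we steer as in rule 3 until $u$ ones or $v$ zeros have been heard, and continue optimally. The expected cost for the problem $(u,v,A)$ is at most $V(u,v,A)+18\sqrt N$.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_steer}.

Given any strategy for $f$, put $T_I=T$ if $\sum_iX_i\in I$, and $T_I=n$ otherwise. Then $n-T=\sum_I(n-T_I)$. Moreover, $T_I$ is the cost of that strategy, continued arbitrarily after it stops, for the collection problem $(l_I,n-r_I,\{1,\dots,n\})$. Denote the optimal cost of this problem by $V^I$. Applying these remarks to $\pi_f$ and to an optimal strategy gives
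\begin{equation}\label{eq_classes}
C(\pi_f,p)-C(f,p)\le\sum_I\big(\E_{\pi_f}T_I-V^I\big).
\end{equation}

We claim that every node chosen by $\pi_f$ outside the phase of $I$ is good for the current collection problem of $I$. We may assume that $I$ meets $W$. There are three cases.
\begin{itemize}
\item No class is dominant. Then $m-N_I\le\lfloor(m-1)/2\rfloor$, and Lemma \ref{lem_good}(b) applies to the node of rule 1.
\item A class $J\ne I$ is dominant. Then $m-N_I\le N_J-1$. Each candidate of $J$ has $N_J-1$ silent nodes on one side and $m-N_J\ge N_J$ on the other, so Lemma \ref{lem_good}(b) applies.
\item The class $I$ is dominant and $u_Iv_I=0$. Then Lemma \ref{lem_good}(a) applies.
\end{itemize}
Thus $\pi_f$ acts optimally for $I$ before and after the phase of $I$. Let $N_1,N_2,\dots$ be the initial values of $N$ in the successive phases of a run. By (\ref{eq_classes}) and Lemma \ref{lem_steer},
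\[
C(\pi_f,p)-C(f,p)\le18\,\E\sum_j\sqrt{N_j}.
\]

When phase $i$ begins, its class lies entirely in the window and has more than $N_i$ elements. Windows shrink, and at the start of phase $j$ only $N_j$ points of the window lie outside the class of that phase. Hence $\sum_{i>j}N_i\le N_j$. The tail sums therefore at least halve at each step, so $N_j\le2^{2-j}N_1$ and $\sum_j\sqrt{N_j}\le5\sqrt{N_1}$.

Finally $N_1\le T$, since a dominant class needs the fewest further transmissions. By Jensen's inequality,
\[
C(\pi_f,p)\le C(f,p)+90\sqrt{C(\pi_f,p)}.
\]
This implies $\sqrt{C(\pi_f,p)}\le\sqrt{C(f,p)}+90$. Substituting back and using $C(f,p)\ge1$ proves the theorem. $\Box$

\subsection{A matching lower bound}
\begin{theorem}\label{thm_symlow}
Let $n$ be sufficiently large and $u=\lfloor n/16\rfloor$. Let $f=1$ if and only if $u\le\sum_iX_i\le n-u$. For every ordinal strategy $\pi$ there is a $p\in\Delta_n$ with
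\[
C(\pi,p)\ge C(f,p)+\Omega(\sqrt n).
\]
\end{theorem}
Since $C(f,p)\le n$, the error term in Theorem \ref{thm_sym} has the best possible order.

\textbf{Proof:} Put $N=2u$ and $\gamma=2/\sqrt N$. Call the first $\lfloor n/2\rfloor$ nodes \textit{lower} and the others \textit{upper}. Under $p^-$, lower and upper nodes have probabilities $\frac12-2\gamma$ and $\frac12-\gamma$. Under $p^+$, they have probabilities $\frac12+\gamma$ and $\frac12+2\gamma$.

Every strategy makes at least $N$ transmissions. Consider the first $N_0=\lfloor1/(100\gamma^2)\rfloor\le N$ of them. The relative entropy between Bernoulli laws satisfies
\begin{equation}\label{eq_kl}
\mathrm{KL}(x\|y)\le\frac{(x-y)^2}{y(1-y)},
\end{equation}
so each bit contributes at most $45\gamma^2$ to the relative entropy between the two cases. By the chain rule and Pinsker's inequality, the two laws of the first $N_0$ steps are within total variation distance $\frac12$. If $L$ counts the lower nodes heard in these steps, then
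\[
\E_-L+\E_+(N_0-L)\ge N_0/2.
\]
Suppose that $\E_-L\ge N_0/4$. The other case is identical, with $p^+$ in place of $p^-$, and with ones and zeros, and lower and upper nodes, exchanged.

The strategy hears at least $u$ ones unless $\sum_iX_i<u$, which is exponentially unlikely. The expected number of ones it hears equals $\sum_ip^-_iP(i\text{ transmits})$. Therefore
\begin{equation}\label{eq_blind}
(\tfrac12-\gamma)\,C(\pi,p^-)\ge u+\gamma N_0/4-o(1)=u+\frac1{400\gamma}-o(1).
\end{equation}

Now let the upper nodes transmit first. There are at least $8u$ of them, so they suffice except with exponentially small probability. Up to $o(1)$, the cost is thus the mean time until an i.i.d.\ Bernoulli$(\frac12-\gamma)$ sequence has produced $u$ ones and $u$ zeros. Let $u+S$ be the number of ones at that time. If $S\ge j\ge1$, the first $k=N+j-1$ bits contain at least $u+j$ ones, which exceeds the mean by $(j+1)/2+\gamma k$. Hoeffding's inequality \cite{Hoe} gives $P(S\ge j)\le e^{-2\gamma^2N-2\gamma j}$, and hence $\E S\le e^{-8}/(2\gamma)$. By Wald's identity,
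\[
(\tfrac12-\gamma)\,C(f,p^-)\le u+\frac1{5000\gamma}+o(1).
\]
Comparing with (\ref{eq_blind}) proves the theorem, since $1/\gamma=\Theta(\sqrt n)$. $\Box$

\section{Ordinal strategies for general Boolean functions}\label{sec_gen}
Without symmetry, one node can no longer stand in for another in the computation. However, a node still carries statistical information about its neighbors in the ranking. We use this to estimate the probabilities of nodes that have not yet spoken.

\subsection{A strategy for every function}
\begin{theorem}\label{thm_gen}
Every nonconstant Boolean function $f$ of $n\ge2$ bits has a deterministic ordinal strategy $\pi$ such that, for all $p\in\Delta_n$,
\[
C(\pi,p)\le O\big(n^{1/3}\log^{2/3}n\big)\,C(f,p).
\]
\end{theorem}
Only transmissions are counted here. We do not claim that $\pi$ can be computed efficiently.

\textbf{Proof:} Put $\Lambda=n^{1/3}\log^{2/3}n$ and $g(x)=\arcsin\sqrt x$.

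\begin{lemma}\label{lem_est}
Let $0<\delta\le1$. For any set of silent nodes, there is a deterministic procedure, not depending on $p$, which makes $O(\Lambda/\delta^2)$ transmissions and outputs an estimate $q_i$ for each node that is still silent. For every $p\in\Delta_n$, with probability at least $19/20$, all the estimates satisfy $|g(q_i)-g(p_i)|\le\delta$.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_est}.

Suppose that the estimates are accurate in this sense, and consider an adaptive rule that makes at most $d$ transmissions. The Bhattacharyya coefficient of the two laws of a single bit is
\[
\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}=\cos(g(p_i)-g(q_i))\ge\cos\delta.
\]
By induction on $d$, the coefficient for the whole transcript is at least $\cos^d\delta$. So the total variation distance between the laws of the transcript under $p$ and under $q$ is at most
\begin{equation}\label{eq_tv}
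\sqrt{1-\cos^{2d}\delta}\le\delta\sqrt d.
\end{equation}

The strategy runs in stages $j=0,\dots,J$, where $J=\lceil\log_2n\rceil$, and stops whenever $f$ is determined. In stage $j<J$, it first applies Lemma \ref{lem_est} afresh to the silent nodes, with $\delta=2^{-j/2}/10$. Among the rules making at most $2^j$ further transmissions, it then runs one that is most likely, under $q$, to determine $f$. In stage $J$ the remaining nodes transmit. Stage $j$ costs $O(\Lambda2^j)$ bits.

Let $r_j$ be the probability of reaching stage $j$. Fix an optimal strategy for $p$, and let $\tau$ be the number of bits it would use on the same input. Condition on the history $\mathcal H$ up to the end of the estimation in stage $j$. The silent bits are still independent, with their original probabilities. One available rule is to simulate the optimal strategy from its beginning, reusing known bits, for at most $2^j$ new transmissions. Under $p$, this fails to determine $f$ with probability at most $P(\tau>2^j\mid\mathcal H)$.

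If the estimates are accurate, two applications of (\ref{eq_tv}) show that the chosen rule fails with probability at most $P(\tau>2^j\mid\mathcal H)+1/5$. Given that stage $j$ is reached, they are inaccurate with probability at most $1/20$. Hence
\[
r_{j+1}\le P(\tau>2^j)+r_j/4.
\]
Put $R=\sum_{j\le J}2^jr_j$. Since $\sum_{j:2^j<\tau}2^j\le2\tau$, we obtain $R\le1+4\E\tau+R/2$. Thus $R\le10\,C(f,p)$, and the total expected cost is $O(\Lambda R)$. $\Box$

\subsection{The exponent $1/3$ is optimal}
\begin{theorem}\label{thm_genlow}
For every sufficiently large $n$, there is a Boolean function $f$ of $n$ bits with the following property. For every ordinal strategy $\pi$ there is a $p\in\Delta_n$ with
\[
C(\pi,p)=\Omega(n)\qquad\text{and}\qquad C(f,p)=O(n^{2/3}\log n).
\]
\end{theorem}
The idea is to hide about $n^{1/3}$ signs in the probabilities, without affecting their ranking. A strategy that knows the signs can pass a short statistical test. The sample used to test a guess is selected by parities specific to that guess, which prevents fitting the guess to the sample.

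\textbf{Proof:} For a large integer $K$, put $\delta=1/(8K)$, $h=\lceil10^5K\log K\rceil$ and $m=K^3$. Let $M=2^a$ be the least power of two with $Mh\ge320^2K^2$. Then $Mh=\Theta(K^2)$ and $1\le a=O(\log K)$.

In increasing order, the network consists of $K$ \textit{pieces}, then $m$ \textit{coin} nodes, and then $m$ \textit{key} nodes. Each piece consists of $M$ \textit{chunks} of $h$ nodes. The coins are indexed by $\{1,\dots,m\}$, and so are the keys. This makes $\Theta(K^3)$ nodes. Given $n$, take the largest $K$ that fits, and place the unused nodes at the bottom with probability $0$. Thus $K=\Theta(n^{1/3})$.

Put $\mu_j=\frac14+(2j-1)\delta$. For $z\in\{-1,1\}^K$, let $p^z$ assign probability $\mu_j+\delta z_j$ to the nodes of piece $j$, probability $\frac12$ to the coins, and probability $1$ to the keys. Every $p^z$ lies in $\Delta_n$.

\begin{lemma}\label{lem_design}
For large $K$, there are $K$-element sets $R(z,l)\subseteq\{1,\dots,m\}$, for $z\in\{-1,1\}^K$ and $1\le l\le Ka$, with two properties. For fixed $z$ the sets are disjoint. For every set $S$ with $|S|\le m/10$, fewer than $2K^2$ vectors $z$ have $R(z,l)\subseteq S$ for some $l$.
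\end{lemma}
\textbf{Proof:} See Appendix \ref{app_design}.

For each $z$, take the parities of the coins in the sets $R(z,l)$. Read $a$ at a time, these $Ka$ bits select one chunk $c_j(z)$ in each piece $j$. Let $Y_{j,c}$ be the number of ones in chunk $c$ of piece $j$, minus $h\mu_j$. Say that $z$ \textit{passes} if
\begin{equation}\label{eq_test}
\sum_{j=1}^Kz_jY_{j,c_j(z)}\ge\frac{3h}{32}.
\end{equation}
Define $f=1$ if and only if some $z$ passes and has all the keys indexed by $R(z,1)$ equal to $1$.

Under $p^z$, given the coins, the left side of (\ref{eq_test}) has mean $\delta Kh=h/8$. It is a sum of $Kh$ independent terms, each with range $1$. By Hoeffding's inequality, $z$ fails with probability at most $e^{-h/(512K)}\le K^{-4}$. A strategy that knows $z$ can hear the keys, coins and chunks belonging to $z$, and turn to the other nodes only if $z$ fails. Hence
\[
C(f,p^z)\le K+K^2a+Kh+nK^{-4}=O(n^{2/3}\log n).
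\]

Now let $Z$ be uniform on $\{-1,1\}^K$, and draw the input from $p^Z$. Run a fixed deterministic strategy for at most $Q=\lfloor m/10\rfloor$ steps. Let $S$ be the set of indices whose coin or key has been heard, and call $z$ \textit{exposed} once $S$ contains some $R(z,l)$. By Lemma \ref{lem_design}, fewer than $2K^2$ vectors become exposed.

\begin{lemma}\label{lem_pass}
The probability that some exposed vector passes is at most $4/15+o(1)$ as $K\to\infty$, uniformly over strategies.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_pass}.

Suppose that the strategy stops within $Q$ steps and $f=1$. Changing all unheard keys to $0$ must leave $f=1$. So some passing vector $z$ has had all its keys in $R(z,1)$ heard, and is therefore exposed. Since $P(f=0)\le K^{-4}$, Lemma \ref{lem_pass} shows that the strategy stops within $Q$ steps with probability less than $\frac12$. Its cost, averaged over $Z$, is at least $Q/2=\Omega(n)$. The same then holds for any distribution over strategies, and some $p^z$ attains the average. $\Box$

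\section{Concluding remarks}
For independent measurements and a single instance, the ranking of the probabilities is enough to compute any symmetric function with an additive loss of order $\sqrt C$, and any Boolean function with a multiplicative loss of order $n^{1/3}$, up to logarithms. Both exponents are optimal. A factor of $\log^{5/3}n$ remains between Theorems \ref{thm_gen} and \ref{thm_genlow}. The function in Theorem \ref{thm_genlow} relies on parities, and we do not know the correct exponent for monotone functions.

\appendix[Proofs]
\subsection{Proof of Lemma \ref{lem_good}}\label{app_good}
(a) We show by induction on $j$ that, for every $u$, the probability of hearing at least $u$ ones in $j$ transmissions is maximized by the $j$ highest nodes. If node $i$ goes first, then by induction it is best to continue with the $j-1$ highest other nodes, whatever $X_i$ is. The resulting set is fixed in advance, and the $j$ highest nodes do at least as well as any fixed set. This proves the first assertion. In the decreasing order, all of the $N$ highest nodes must transmit, so they may be permuted freely. The case $u=0$ follows by complementing all bits.

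(b) Let $\pi$ be a strategy that begins with node $j$, and let $k\ne j$. Put $c_{xy}=\E_\pi[T\mid X_j=x,X_k=y]$. Exchanging the roles of $j$ and $k$ gives a valid strategy $\pi'$, which begins with $k$ and has conditional costs $c_{yx}$. Therefore
\begin{equation}\label{eq_swap}
\E_{\pi'}T-\E_\pi T=(p_k-p_j)(c_{10}-c_{01}).
\end{equation}

We claim the following for every problem $(u,v,A)$ with $N=u+v\ge1$. If $\pi$ is optimal and at most $N-1$ nodes of $A$ are above $k$, then
\begin{align}
\E_\pi[T\mid X_k=0]&\ge1+V(u,v-1,A-k),\label{eq_zero}\\
\E_\pi[T\mid X_k=1]&\le1+V(u-1,v,A-k).\label{eq_one}
\end{align}
Since $\E_\pi T\le V_k$, inequality (\ref{eq_one}) follows from (\ref{eq_zero}). We prove (\ref{eq_zero}) by induction on $|A|$. Let $j$ be the first node of $\pi$. Both continuations of $\pi$ are optimal, because $0<p_j<1$. In particular, equality holds if $j=k$.

If $j>k$, then $N\ge2$. After $j$ transmits, $N$ has dropped by at most one, and $k$ has one node fewer above it. The induction hypothesis applies to both continuations and gives
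\begin{align*}
\E_\pi[T\mid X_k=0]&\ge2+p_jV(u-1,v-1,A-j-k)+(1-p_j)V(u,v-2,A-j-k)\\
&=1+V_j(u,v-1,A-k)\ \ge\ 1+V(u,v-1,A-k).
\end{align*}

If $j<k$, then (\ref{eq_swap}) and the optimality of $\pi$ give $c_{10}\ge c_{01}$. Hence
\[
\E_\pi[T\mid X_k=0]=p_jc_{10}+(1-p_j)c_{00}\ge p_jc_{01}+(1-p_j)c_{00}=\E_{\pi'}[T\mid X_k=0].
\]
As $\pi'$ begins with $k$, the last term is at least $1+V(u,v-1,A-k)$. This proves the claim.

Now let $k$ have at least $|A|-N$ nodes below it, that is, at most $N-1$ above it. Let $j>k$, and let $\pi$ be the best strategy beginning with $j$. Apply (\ref{eq_zero}) to its continuation after $X_j=1$, and (\ref{eq_one}) to its continuation after $X_j=0$. We get
\[
c_{10}\ge2+V(u-1,v-1,A-j-k)\ge c_{01}.
\]
By (\ref{eq_swap}), $V_k\le V_j$. Complementing all bits shows that if $k$ has at least $|A|-N$ nodes above it, then $V_k\le V_j$ for every $j<k$. $\Box$

\subsection{Proof of Lemma \ref{lem_steer}}\label{app_steer}
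Put $m=|A|$. Given any strategy, continue it until $A$ is exhausted. Let $T^1$ be the time of the $u$th one and $T^0$ the time of the $v$th zero, each taken to be $m$ if it does not exist. Then $T=\max(T^1,T^0)\ge N$, while $\min(T^1,T^0)\le N$. So
\begin{equation}\label{eq_split}
T=N+(T^1-N)^++(T^0-N)^+.
\end{equation}
By Lemma \ref{lem_good}(a), the mean of $(T^1-N)^+$ is minimized by the decreasing order, and that of $(T^0-N)^+$ by the increasing order. Call these minima $\Phi^1$ and $\Phi^0$. Then $V(u,v,A)\ge N+\Phi^1+\Phi^0$.

For $1\le k\le N$, let $H_k$ and $L_k$ be the $(N-k+1)$th highest and the $(N-k+1)$th lowest node of $A$. These $2N$ nodes are distinct, and $H_k,L_k$ are the candidates at step $k$ of the phase. Let $\sigma$ be the strategy that, for all $k=1,\dots,N$, uses $L_k$ if $D_{k-1}>B$ and $H_k$ otherwise. Afterwards, $\sigma$ uses the decreasing order if ones are missing, and the increasing order if zeros are missing. The strategy in the lemma follows $\sigma$ up to a stopping time and is optimal from then on, so it suffices to bound the cost of $\sigma$.

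Let $Y_k$ be the bit heard at step $k\le N$. We may write $Y_k=\mathbf 1\{U_k<p_i\}$, where $i$ is the transmitting node and $U_k$ is uniform on $[0,1]$ and independent of the past. Put $\tilde Y_k=\mathbf 1\{U_k<t\}$ and
\[
M_1=\max_{0\le j\le N}\sum_{k\le j}(\tilde Y_k-t),\qquad
M_2=\max_{0\le j\le N}\sum_{j<k\le N}(t-\tilde Y_k).
\]
By Kolmogorov's inequality, $P(M_i\ge x)\le Nt(1-t)/x^2$. We will show that
\begin{equation}\label{eq_ones}
\E_\sigma(T^1-N)^+-\Phi^1\le\frac{\E(M_1-B+1)^++\E(M_2-B+1)^+}{t}.
\end{equation}
About the choice between candidates, we use only that a low step $k$ requires $D_{k-1}\ge B$.

Let $\sigma_k$ follow $\sigma$ for $k$ steps and then use the decreasing order, and put $\Psi_k=\E_{\sigma_k}(T^1-N)^+$. The left side of (\ref{eq_ones}) is $\Psi_N-\Psi_0$. The probabilities $p_{H_k}$ increase with $k$. Let $\kappa$ be the number of them that are less than $t$.

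\textit{Steps $k\le\kappa$.} Condition on the first $k-1$ steps. Suppose that $u'\ge1$ ones are still needed, since otherwise $(T^1-N)^+=0$. Put $N'=N-k+1$. The conditional mean of $(T^1-N)^+$ is
\[
\sum_{j=N'}^{m-k}P(\text{the next $j$ bits contain fewer than $u'$ ones}).
\]
If step $k$ is high, then $\sigma_k$ and $\sigma_{k-1}$ use the same $j$ nodes for every $j\ge N'$, so this sum is the same for both.

Suppose that step $k$ is low. List the silent nodes other than $L_k$ in decreasing order as $e_1,e_2,\dots$, and let $\nu$ be the position of the $u'$th one in this list. The next $j$ nodes of $\sigma_k$ are $L_k,e_1,\dots,e_{j-1}$. Those of $\sigma_{k-1}$ are either the same, or $e_1,\dots,e_j$. In the latter case, the $j$th term for $\sigma_k$ exceeds that for $\sigma_{k-1}$ by
\[
(p_{e_j}-p_{L_k})\,P(X_{e_1}+\dots+X_{e_{j-1}}=u'-1)=\Big(1-\frac{p_{L_k}}{p_{e_j}}\Big)P(\nu=j).
\]
For $j\ge N'$ we have $p_{e_j}\le p_{H_k}<t$, so these differences sum to at most $1-p_{L_k}/t$. Hence
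\[
\Psi_\kappa-\Psi_0\le\frac1t\,\E\sum_{\text{low }k\le\kappa}(t-p_{L_k})=\frac1t\,\E\sum_{\text{low }k\le\kappa}(\tilde Y_k-Y_k).
\]
For all $k\le\kappa$ we have $Y_k\le\tilde Y_k$. If $j$ is the last low step up to $\kappa$, then
\[
B\le D_{j-1}\le M_1-\sum_{k<j}(\tilde Y_k-Y_k).
\]
Step $j$ adds at most $1$ to the sum. It follows that $\Psi_\kappa-\Psi_0\le\E(M_1-B+1)^+/t$.

\textit{Steps $k>\kappa$.} Run $\sigma_N$ and $\sigma_\kappa$ on the same input. After $N$ steps, $\sigma_N$ lacks $d=(-D_N)^+$ ones. Its highest silent nodes are the $H_k$ that were skipped at low steps $k>\kappa$, and each has probability at least $t$. Let $G$ be the number of these nodes that transmit until $d$ ones are found or they run out. If they run out, then at time $N+G$ the strategy $\sigma_N$ has heard every node that $\sigma_\kappa$ has heard at time $N$. This inclusion persists, as both continue in decreasing order. In either case, $(T^1-N)^+$ under $\sigma_N$ exceeds its value under $\sigma_\kappa$ by at most $G$.

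If there is no low step after $\kappa$, then $G=0$. Otherwise, Wald's identity bounds the mean of $G$, given the first $N$ steps, by $d/t$. Let $j>\kappa$ be the last low step. Then $D_j\ge B-1$, and $Y_k\ge\tilde Y_k$ for $k>j$. So $d\le(M_2-B+1)^+$. Thus $\Psi_N-\Psi_\kappa\le\E(M_2-B+1)^+/t$, which completes the proof of (\ref{eq_ones}).

Complementing all bits gives the same bound for $\E_\sigma(T^0-N)^+-\Phi^0$, with $(t,B)$ replaced by $(1-t,-B)$. By symmetry, suppose that $u\le v$, so that $t\le\frac12$ and $B=\sqrt N+1$. Integrating the tail bound gives $\E(M_i-\sqrt N)^+\le t\sqrt N$ and $\E M_i\le\sqrt N$. So the excess for ones is at most $2\sqrt N$, and the excess for zeros is at most $4(2\sqrt N+2)\le16\sqrt N$. The lemma now follows from (\ref{eq_split}). $\Box$

\subsection{Proof of Lemma \ref{lem_est}}\label{app_est}
Put $\epsilon=\delta/4$ and $s=\lceil\epsilon^{-2}\log(40n)\rceil$. Apply the following recursive procedure to the ordered list of silent nodes.

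If the list has at most $2s$ nodes, all of them transmit. Otherwise its lowest $s$ nodes and its highest $s$ nodes transmit. Let $\hat x$ and $\hat y$ be the fractions of ones in these two \textit{groups}. If $g(\hat y)-g(\hat x)\le3\epsilon$, set $q_i=\hat x$ for the remaining nodes of the list. If not, \textit{split} the remaining nodes into a lower and an upper half, and recurse on both.

The groups that could be used are fixed in advance and disjoint, so there are at most $n$ of them. Consider one, with average probability $x$ and observed fraction $\hat x$. By Hoeffding's bound \cite[Theorem 1]{Hoe}, the probability that $\hat x$ is at or beyond a value $x'$, on either side of $x$, is at most $e^{-s\,\mathrm{KL}(x'\|x)}$. By Jensen's inequality,
\[
\mathrm{KL}(x'\|x)\ge-2\log\cos(g(x')-g(x))\ge(g(x')-g(x))^2.
\]
So with probability at least $1-2ne^{-s\epsilon^2}\ge19/20$, every group has $|g(\hat x)-g(x)|\le\epsilon$. Assume this event.

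Let $x\le y$ be the average probabilities of the two groups of a call. Every remaining node of its list has $x\le p_i\le y$. If the call does not split, then $g(\hat x)-\epsilon\le g(p_i)\le g(\hat x)+4\epsilon$, which is the required accuracy.

If the call splits, then $g(y)-g(x)>\epsilon$. For calls at the same depth $d$, the intervals $(g(x),g(y))$ are disjoint subsets of $[0,\pi/2]$. So the number of splits at depth $d$ is at most
\[
\min(2^d,2/\epsilon)\le2^{d/3}(2/\epsilon)^{2/3}.
\]
A split at depth $d$ requires $2^d\le n/s$. Summing over $d$, there are $O((n/s)^{1/3}\epsilon^{-2/3})$ splits. Each creates two calls, costing at most $2s$ bits each, and the first call costs at most $\min(n,2s)\le n^{1/3}(2s)^{2/3}$. The total is
\[
O(n^{1/3}s^{2/3}\epsilon^{-2/3})=O(\Lambda/\delta^2).
\]
If the procedure is about to exceed this bound, we halt it and output arbitrary estimates. This happens only outside the assumed event. $\Box$

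\subsection{Proof of Lemma \ref{lem_design}}\label{app_design}
For large $K$ we have $K^2a\le m$. Independently for each $z$, choose a uniformly random sequence of $Ka$ disjoint $K$-element sets. Fix $S$ with $|S|\le m/10$. A given $z$ has one of its sets inside $S$ with probability at most $Ka\,10^{-K}\le4^{-K}$. The probability that this happens for at least $2K^2$ vectors is at most $(2^K4^{-K})^{2K^2}=2^{-2m}$. There are at most $2^m$ sets $S$, so some choice works for all of them. $\Box$

\subsection{Proof of Lemma \ref{lem_pass}}\label{app_pass}
Call $z$ \textit{close} if $\sum_jz_jZ_j>K/2$, and \textit{far} otherwise.

\textit{Close vectors.} Let $E$ be the event that a close vector is exposed, and let $P$ be the joint law of $Z$ and the transcript. Let $P_0$ be their joint law when the nodes of piece $j$ have probability $\mu_j$, regardless of $Z$. Since $\frac14\le\mu_j\le\frac12$, the chain rule and (\ref{eq_kl}) give
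\[
\mathrm{KL}(P\|P_0)\le Q\cdot\tfrac{16}{3}\delta^2\le K/120.
\]
Under $P_0$ the exposed vectors are independent of $Z$, so Hoeffding's inequality gives $P_0(E)\le2K^2e^{-K/8}$. By the data processing inequality,
\[
P(E)\log\frac1{P_0(E)}\le\mathrm{KL}(P\|P_0)+\log2.
\]
Hence $P(E)\le1/15+o(1)$.

\textit{Far vectors.} Put $\xi_{j,c}=Y_{j,c}-h\delta Z_j$. Given $Z$, these variables are independent, with mean $0$ and variance at most $h/4$. Consider the conditions
\begin{equation}\label{eq_typ}
\sum_j\Big|\frac1M\sum_c\xi_{j,c}\Big|\le\frac h{64},\qquad
\sum_j\frac1M\sum_c\xi_{j,c}^2\le\frac{5Kh}2,\qquad
\max_{j,c}|\xi_{j,c}|\le K.
\end{equation}
The first sum has mean at most $K\sqrt{h/(4M)}\le h/640$, and the second has mean at most $Kh/4$. By Markov's inequality, each of these two conditions fails with probability at most $1/10$. The third fails with probability at most $2KMe^{-2K^2/h}=o(1)$.

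Fix $Z$ and the bits of all the pieces, and suppose that (\ref{eq_typ}) holds. Only the coins remain random. List the exposed vectors in order of exposure, breaking ties lexicographically. Whether $z$ is the $i$th of them and is exposed at step $k$ is determined by the first $k-1$ bits, because these bits determine who transmits at step $k$. Condition on such a history. Each of the disjoint sets $R(z,l)$ still contains an unheard coin. So the parities are independent and fair, and the chunks $c_j(z)$ are independent and uniform.

The left side of (\ref{eq_test}) equals
\[
h\delta\sum_jz_jZ_j+\sum_jz_j\xi_{j,c_j(z)}.
\]
If $z$ is far, its conditional mean is at most $h/16+h/64$, which is $h/64$ below the passing level. By (\ref{eq_typ}), its variance is at most $5Kh/2$, and each of the independent terms is within $2K$ of its mean. Bernstein's inequality bounds the conditional probability of passing by
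\[
\exp\Big(-\frac{(h/64)^2}{5Kh+Kh/48}\Big)\le\exp\Big(-\frac h{21000K}\Big)\le K^{-4}.
\]
Sum this over the fewer than $2K^2$ values of $i$, and add the probability that (\ref{eq_typ}) fails. A far exposed vector passes with probability at most $1/5+o(1)$. Adding $P(E)$ proves the lemma. $\Box$

\end{document}
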